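# PIECEWISE-POLYNOMIAL REGRESSION TREES WITH THIN NODES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chaudhuri, Huang, Loh and Yao (1994) proved that least squares polynomials of degree $m$, fitted in the nodes of a data-dependent tree, are uniformly consistent for a regression function of $K$ variables and its derivatives up to order $m$. For $m\ge1$, their eigenvalue condition forces the nodes to have bounded aspect ratios. We show that this condition can be deleted for rectangular nodes if the regressors are i.i.d. with a density that is bounded away from zero and has Hölder smoothness $m$. It then suffices that the $m$th derivatives vary little within nodes, that the sample size of each node times the $2m$th power of its width dominates $\log n$, and that the errors have bounded conditional variances and bounded moments of order $2+K/m$. The resulting theorem contains the earlier one. When $K\ge2$, the Hölder order $m$ cannot be lowered. We find the exact order of the worst-case bias over Hölder balls for every axis-parallel rectangle, every derivative and every order of design smoothness. As an application, we prove uniform consistency for sufficiently deep SUPPORT trees that have a suitable minimum node size and split on each variable periodically. The eigenvalue condition can fail in every terminal node of such a tree.

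**Key words and phrases:** Aspect ratio, consistency, derivative estimation, recursive partitioning, shape regularity, tree-structured regression.

## 1. Introduction

Suppose that a response $Y$ and a vector $X$ of $K$ regressors satisfy $Y=g(X)+\varepsilon$ with $E(\varepsilon|X)=0$. A piecewise-polynomial tree divides the regressor space into nodes chosen from the data and fits a polynomial of degree $m$ in each. Differentiating the pieces gives estimates of the derivatives of $g$. Chaudhuri, Huang, Loh and Yao (1994), henceforth CHLY, introduced a method of this kind called SUPPORT. Extending the piecewise-constant theory of Breiman, Friedman, Olshen and Stone (1984), they gave four conditions under which all derivatives up to order $m$ are estimated with uniform consistency. Their Condition (c) bounds the eigenvalues of the scaled design matrices from below. For $m\ge1$, it forces the width of each node to be comparable to its diameter.

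Such restrictions have remained standard in the estimation of derivatives. Eigenvalue conditions reappear for likelihood and quantile trees (Chaudhuri, Lo, Loh and Yang (1995), Chaudhuri and Loh (2002)). The sharp uniform theory of partitioning estimates assumes quasi-uniform partitions (Cattaneo, Farrell and Feng (2020), Cattaneo, Feng and Shigida (2024)). In local polynomial regression, Ruppert and Wand (1994) bound the condition number of the bandwidth matrix.

Other work concerns trees with constant fits. Wager and Walther (2015) prove concentration bounds that are uniform over nodes. Wycoff (2024) obtains pointwise consistent gradient estimates when the splits ignore the responses. Bettinger, Portier and Saumard (2026) show that shape regularity governs whether local averages attain optimal rates, and that it fails for common random splitting rules. Thus trees do produce thin nodes, and the uniform results on derivatives cited above do not cover them.

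The obstacle is bias. Consider a node of diameter $\delta$ and width $w$ on which the $m$th derivatives of $g$ oscillate by $\omega$. The Taylor remainder is of order $\delta^m\omega$, and differentiating the fit $m$ times across the node may multiply it by $w^{-m}$. Rescaling the node therefore gives only the bound $(\delta/w)^m\omega$. The purpose of this paper is to determine when the factor $(\delta/w)^m$ is really present. There are four main findings.

1. For i.i.d. regressors with a density bounded away from zero and of Hölder smoothness $m$, the factor is absent on all rectangles. Condition (c) is then needed only for non-rectangular nodes. For piecewise-linear trees, a Lipschitz density is enough.

2. For every Hölder order $\gamma\ge0$ of the density, the worst-case bias on an axis-parallel rectangle has an explicit order. If $K\ge2$ and $\gamma<m$, consistency can fail even for a polynomial $g$.

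3. Consistency can fail on thin triangles under a uniform design. Under the design assumption of item 1 and our conditions on oscillation, node size and errors, it holds for arbitrary convex nodes if each polynomial is fitted on an inscribed rectangle.

4. The result applies to trees with SUPPORT's cut-points, provided that they are deep enough, have large enough nodes, and use each variable periodically. Such trees can violate Condition (c) in every terminal node.

Error bounds that are free of the aspect ratio, and their failure on flat obtuse triangles, are familiar in finite element interpolation (Babuška and Aziz (1976), Apel (1999)). For a constant density, the cancellation that we use is a classical property of Legendre coefficients. Our contribution is to find how much of it survives under a nonconstant density, and to carry this over to data-dependent nodes. Uniformity over nodes comes from Vapnik–Chervonenkis theory, as in CHLY. The moment order $2+K/m$ is the analogue of the one in Chen and Christensen (2015) for series regression.

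Section 2 sets up the notation and describes the trees. Section 3 contains three examples. The theorems are stated in Section 4, some remarks follow in Section 5, and the proofs are in the Appendix.

## 2. The Estimate and the Partitions

### 2.1. Nodes and designs

Let $(Y_i,X_i)$, $1\le i\le n$, be independent, with $Y_i=g(X_i)+\varepsilon_i$ and $E(\varepsilon_i|X_i)=0$. The $X_i$ may be random or fixed. Let $C\subset\mathbb R^K$ be compact with nonempty interior, and let $g$ be $m$ times continuously differentiable near $C$.

For a vector $u\ge0$, write $[u]=\sum_ju_j$ and $x^u=\prod_jx_j^{u_j}$, with $0^0=1$. Inequalities between vectors are coordinatewise, and $e_j$ is the $j$th unit vector. Let $U$ be the set of nonnegative integer vectors with $[u]\le m$, and $\mathcal P$ the space of polynomials of degree at most $m$.

A *node* is a nonempty subset of $C$ that is an intersection of at most $M$ open or closed half-spaces, where $M\ge2K$ is fixed. Let $T_n$ be a finite collection of nodes. They may overlap and may depend on the whole sample in any way. A node $t$ has volume $|t|$ and diameter $\delta(t)$, and contains $N_t$ of the $X_i$. Its *width* $w(t)$ is the least distance between two parallel hyperplanes enclosing it. Put $\|h\|_t=\sup_t|h|$ and
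$$\omega(t)=\max_{[v]=m}\ \sup_{x,y\in t}|D^vg(x)-D^vg(y)|.$$

Let $\hat P_t$ minimize $\sum_{X_i\in t}\{Y_i-q(X_i)\}^2$ over $q\in\mathcal P$. As in CHLY, $\lambda_t$ denotes the smallest eigenvalue of $N_t^{-1}\sum_{X_i\in t}\Gamma_i\Gamma_i^T$, where
$$\Gamma_i=\big((u!)^{-1}\delta(t)^{-[u]}(X_i-\bar X_t)^u\big)_{u\in U}$$
and $\bar X_t$ is the mean of the $X_i$ in $t$.

A *rectangle* is a node whose closure is a box, of any orientation, with positive side lengths $\ell=(\ell_1,\dots,\ell_K)$. Its *local coordinates* $z\in Q=[0,1]^K$ are obtained by rescaling each side to $[0,1]$. We write $L_k$ for the orthonormal Legendre polynomial of degree $k$ on $[0,1]$ with positive leading coefficient, and $L_v(z)=\prod_jL_{v_j}(z_j)$.

Let $\gamma=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. The space $H^\gamma$ consists of the functions whose derivatives up to order $k$ are bounded and whose $k$th derivatives are Hölder with exponent $\alpha$. Its norm is the largest of these bounds and Hölder constants. Let $H^0$ be the bounded measurable functions, with the supremum norm.

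We call the design *$\gamma$-smooth* if the $X_i$ are i.i.d. and their law has on $C$ a density $f\in H^\gamma(\mathbb R^K)$ with $\inf_Cf>0$. In that case $\Pi_tg$ denotes the minimizer of $\int_t(g-q)^2f$ over $q\in\mathcal P$, and we call $\Pi_tg-g$ the bias.

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$, the sample or the node. Terms written $O_P(\cdot)$ are uniform over the nodes concerned. Outer probability is understood where necessary.

### 2.2. Guarded SUPPORT trees

SUPPORT divides the cases in a node into two classes, according to whether their residuals from $\hat P_t$ are nonnegative or negative. For each variable it computes two pooled two-sample $t$ statistics. One uses the values of the variable, and the other (Levene's statistic) uses their absolute deviations from the class means. The variable with the most significant statistic is selected.

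Let $C=[0,1]^K$ contain all the $X_i$, and fix $\beta\in(0,1)$ and an integer $R\ge K$. We call a tree with root $C$ and axis-parallel splits *guarded* if it obeys three rules.

1. A node is split only if it contains at least $n^\beta$ cases.
2. The cut-point is the average of the two class means of the selected variable. If one class is empty, the node mean is used.
3. Along any path from the root, every $R$ consecutive splits include a split on each variable.

The first two rules are SUPPORT's, with its parameter MINDAT set to $n^\beta$. The third is an added safeguard, similar in purpose to the random-split condition of Meinshausen (2006). Subject to these rules, variable selection and stopping are arbitrary. The tree is *fully grown* if every node with at least $n^\beta$ cases is split.

## 3. Examples

In all three examples, $K=2$, $m=1$ and $g(x)=x_1^2$. The true slope in the direction $x_2$ is zero.

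### 3.1. A thin rectangle

Let $t$ be an axis-parallel rectangle with $\ell_2\le\ell_1\le1$. Suppose that the density on $t$ is proportional to $1+\eta L_2(z_1)L_1(z_2)$, with $\eta$ small. The functions $1$, $L_1(z_1)$ and $L_1(z_2)$ remain orthonormal under this weight. Also, $g$ differs from $\ell_1^2L_2(z_1)/(6\sqrt5)$ by a linear function. Hence
$$\frac{\partial\,\Pi_tg}{\partial x_2}=\frac{\eta\,\ell_1^2}{\sqrt{15}\,\ell_2}.$$

A density in $H^\gamma$, $\gamma\le1$, allows $\eta$ to be of order $\ell_2^\gamma$. The spurious slope is then of order $\ell_1^2\ell_2^{\gamma-1}$. It is small on all small rectangles if $\gamma=1$, but can be arbitrarily large if $\gamma<1$.

### 3.2. A thin triangle

Let the design be uniform, and let $t$ be a translate of the triangle with vertices $(\pm h,0)$ and $(0,h')$. For the untranslated triangle with $h=h'=1$, the variable $V=1-X_2$ has density $2v$ on $[0,1]$, and $E(X_1^2|V)=V^2/3$. We have $\mathrm{Var}(V)=1/18$ and $\mathrm{Cov}(V^2,V)=1/15$, and $X_1$ is uncorrelated with $V$. Rescaling and translating give
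$$\frac{\partial\,\Pi_tg}{\partial x_2}=-\frac{2h^2}{5h'}.\tag{1}$$
Here smoothness of the design gives no protection.

### 3.3. A SUPPORT tree

The third example shows that SUPPORT's own selection rule produces thin nodes.

**Proposition 1.** *Let $K=2$, $m=1$ and $g(x)=x_1^2$. Let the design be uniform on $[0,1]^2$ and the errors be standard normal, independent of the design. Let $T_n$ be the terminal nodes of the fully grown guarded tree with $4/5<\beta<1$ and $R\ge3$, in which SUPPORT's choice of variable is overruled only when it would violate rule 3. Then $\max_{t\in T_n}\lambda_t=O_P(n^{-c})$ for some $c>0$.*

The theorem of CHLY therefore does not apply to this tree. Corollary 2 below shows that its function and gradient estimates are uniformly consistent.

## 4. Large-Sample Results

The property of interest is
$$\max_{t\in T_n}\|D^u\hat P_t-D^ug\|_t\xrightarrow{P}0\quad\text{for every }u\in U.\tag{2}$$
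CHLY obtain (2) from four conditions:

- (a) the Taylor remainders about $\bar X_t$ are uniformly $o_P(\delta(t)^m)$;
- (b) $\min_t\delta(t)^{2m}N_t/\log n\xrightarrow{P}\infty$;
- (c) $\min_t\lambda_t$ is bounded away from zero in probability;
- (d) the errors have a bounded conditional exponential moment.

We replace them with the following.

**Condition (A):** $\max_{t\in T_n}\omega(t)\xrightarrow{P}0$.

**Condition (B):** $\min_{t\in T_n}w(t)^{2m}N_t/\log n\xrightarrow{P}\infty$.

**Condition (C):** Condition (c) holds, except that all rectangles are exempt from it if the design is $m$-smooth.

**Condition (D):** For some $c<\infty$, one of the following holds for all $i$.

(i) $E(e^{|\varepsilon_i|/c}|X_i)\le c$ on $\{X_i\in C\}$.

(ii) $m\ge1$, the design is $0$-smooth, $E(\varepsilon_i^2|X_i)\le c$, and $E|\varepsilon_i|^p\le c$ with $p=2+K/m$.

**Theorem 1.** *Conditions* (A) *through* (D) *imply* (2). *In particular, if the design is $m$-smooth and the nodes are rectangles, then* (A), (B) *and* (D) *imply* (2), *with no condition on eigenvalues or aspect ratios.*

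This contains Theorem 1 of CHLY, including the case of fixed designs. Clearly (c) implies (C) and (d) implies (D). For $m\ge1$, evaluating the quadratic form of the design matrix at the linear function in the thinnest direction of $t$ gives
$$\lambda_t\le\{w(t)/\delta(t)\}^2.\tag{3}$$
So (b) and (c) imply (B). Finally, the $m$th derivatives of $\hat P_t$ are constant, so (A) is necessary for (2). It therefore holds whenever the earlier theorem applies.

The main step is an error bound for rectangles of every shape. For a rectangle $t$ and a nonnegative integer vector $a$, define
$$\phi(a)=\min\{\ell^{\,b}:\ b\in\mathbb R^K,\ 0\le b\le a,\ [b]\le\gamma\},\qquad 
\Lambda_u(t)=\max_{0\le a\le u}\frac{\delta(t)^{[a]}\phi(a)}{\ell^{\,a}},$$
where the maximum is over integer vectors. The minimum spends the $\gamma$ available orders of smoothness on the shortest sides first.

Let $\tau_n=\log n$ under (D)(i), and $\tau_n=n^{1/p}(\log n)^{1-1/p}$ under (D)(ii). Put
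$$\nu_t=(\log n/N_t)^{1/2}+\tau_n/N_t.$$
In the next theorem, derivatives are taken along the axes of the rectangle.

**Theorem 2.** *Let the design be $\gamma$-smooth, $\gamma\ge0$, and let $u\in U$.*

(i) *For every rectangle $t$,*
$$\|D^u(\Pi_tg-g)\|_t\lesssim\delta(t)^{m-[u]}\,\omega(t)\,\Lambda_u(t).$$
*The constant depends only on $K$, $m$, $\gamma$, a lower bound for $f$ and an upper bound for $\|f\|_{H^\gamma}$.*

(ii) *Under* (D) *there is a constant $\kappa$ such that, uniformly over all rectangles with $N_t\ge\kappa\log n$,*
$$\|D^u(\hat P_t-\Pi_tg)\|_t=O_P(\ell^{-u}\nu_t).$$

(iii) *Let $C=[0,1]^K$ and $m<s\le m+1$. For every axis-parallel rectangle $t$,*
$$\sup_{g,f}\|D^u(\Pi_tg-g)\|_t\asymp\delta(t)^{s-[u]}\Lambda_u(t).$$
*The supremum is over all $g$ with $\|g\|_{H^s}\le1$ and all probability densities $f\ge1/2$ on $C$ with $\|f\|_{H^\gamma}\le2$.*

For $\gamma=0$ we have $\Lambda_u(t)=\delta(t)^{[u]}\ell^{-u}$, which is the factor that rescaling predicts. For $\gamma\ge[u]$ we have $\phi(a)\le\ell^a$ whenever $a\le u$, so $\Lambda_u(t)\asymp1$ for all shapes. In between, if $u=re_j$, $\gamma\le r$ and $\ell_j\le1$, then
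$$\Lambda_u(t)\asymp1+\delta(t)^r\ell_j^{\gamma-r}.$$

The next theorem shows in what sense the hypotheses of Theorem 1 are sharp. A *grid* is a nonrandom partition of $[0,1]^K$ into translates of one axis-parallel rectangle, apart from boundaries.

**Theorem 3.** *Let $m\ge1$ and $C=[0,1]^K$. Unless stated otherwise, let the design be uniform on $C$ and the errors be standard normal, independent of the design.*

(i) *Let $K\ge2$, $0\le\gamma<m$ and $g(x)=x_1^{m+1}$. There are a $\gamma$-smooth design and a sequence of grids for which* (A) *and* (B) *hold but* (2) *fails.*

(ii) *Let $K=2$, $m=1$ and $g(x)=x_1^2$. There is a sequence of partitions into triangles for which* (A) *and* (B) *hold but* (2) *fails.*

(iii) *For any sequence of grids with $n|t|/\log n\to\infty$,* (2) *holds if and only if* (A) *and* (B) *hold.*

(iv) *Let $2\le p'<2+K/m$ and $g=0$. There are i.i.d. symmetric errors, independent of the design and with finite moments of order $p'$, and a sequence of grids of cubes, for which* (A) *and* (B) *hold but* (2) *fails.*

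The failure in (ii) can be repaired. By John's (1948) theorem, the closure of a bounded convex set $t$ with nonempty interior contains an ellipsoid whose dilation by $K$ about its center covers $t$. Let $B(t)$ be the open box with the same center and axes, whose half-sides are the semi-axes divided by $\sqrt K$. We fit the polynomial to the data in $B(t)$ and use it on all of $t$.

**Corollary 1.** *Let the design be $m$-smooth. Let $T_n$ consist of convex subsets of $C$ with nonempty interiors, with no bound on the number of faces. If* (A), (B) *and* (D) *hold, then $\max_{t\in T_n}\|D^u\hat P_{B(t)}-D^ug\|_t\xrightarrow{P}0$ for every $u\in U$.*

For the trees of Section 2.2, the conditions on the nodes can be verified from the construction.

**Corollary 2.** *Let $T_n$ be the terminal nodes of a guarded tree with $2m/(2m+1)<\beta<1$. Suppose that the design is $m$-smooth and that* (D) *holds. If the least depth of a terminal node tends to infinity in probability, then* (2) *holds. If the tree is fully grown and $g\in H^s$ for some $s>m$, the errors in* (2) *are $O_P(n^{-c})$ for some $c>0$.*

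## 5. Concluding Remarks

1. A thin node affects the bias and the random error in different ways. On rectangles, an $m$-smooth design removes the effect on the bias. The effect on the random error remains, and Condition (B) controls it through two quantities that can be read from the fitted tree.

2. Corollary 2 does not claim a minimax rate. As Bettinger, Portier and Saumard (2026) show for local averages, elongated nodes can slow convergence.

3. Corollary 2 permits response-dependent splits without sample splitting, but it assumes rule 3 and growing depth. We have not proved consistency of SUPPORT without the safeguard, nor that its cross-validatory stopping rule produces trees of growing depth.

## Appendix: Proofs

We abbreviate $\delta(t)$, $w(t)$ and $\omega(t)$ to $\delta$, $w$ and $\omega$. Let $t$ be convex and let $P_0$ be the Taylor polynomial of $g$ of degree $m$ at a point of $t$. In any orthonormal coordinates, the remainder $r=g-P_0$ satisfies
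$$\|D^vr\|_t\lesssim\delta^{m-[v]}\omega,\qquad v\in U.\tag{4}$$

### A.1. Two uniform bounds

**Lemma 1.** *Under* (D), *uniformly over all nodes with $N_t\ge1$ and all $q\in\mathcal P$,*
$$\Big|\sum_{X_i\in t}q(X_i)\varepsilon_i\Big|\le O_P(1)\,\|q\|_t\,N_t\nu_t.$$

*Proof.* Condition on the design. Nodes pick out at most $(n+1)^{M(K+1)}$ index sets $I$. For each $I$, the vectors $(q(X_i))_{i\in I}$ form a space of dimension at most $d=\#U$. Its unit ball in the maximum norm contains a $1/2$-net of at most $5^d$ points. The supremum of the absolute value of a linear functional over the ball is at most twice its maximum over the net.

It therefore suffices to bound polynomially many sums $\sum_{i\in I}a_i\varepsilon_i$ with $|a_i|\le1$. Under (D)(i), Bernstein's inequality and a union bound show that, with probability tending to one, all of them are $\lesssim(\#I\log n)^{1/2}+\log n$ in absolute value.

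Under (D)(ii), put $y_n=(n/\log n)^{1/p}$. Let $\varepsilon_i'$ be $\varepsilon_i1\{|\varepsilon_i|\le y_n\}$ minus its conditional mean given $X_i$. The same argument applied to the $\varepsilon_i'$ gives the bound $(\#I\log n)^{1/2}+y_n\log n$, and $y_n\log n=\tau_n$. The remaining part is at most $\|q\|_t\sum_{i=1}^n|\varepsilon_i-\varepsilon_i'|$ for every node, and
$$E\sum_{i=1}^n|\varepsilon_i-\varepsilon_i'|\le2cn\,y_n^{1-p}=2c\tau_n.$$
Markov's inequality completes the proof. ∎

We also use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)), in the following form. Let $N_A$ be the number of points of an i.i.d. sample of size $n$ from $P$ that fall in $A$. For a fixed VC class, with probability tending to one,
$$|N_A-nP(A)|\lesssim\{nP(A)\log n\}^{1/2}+\log n\quad\text{for all }A\text{ in the class}.\tag{5}$$
In particular, there is a constant $\kappa_0$ such that $1/2\le N_A/\{nP(A)\}\le2$ whenever $N_A$ or $nP(A)$ is at least $\kappa_0\log n$.

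**Lemma 2.** *Let the design be $0$-smooth, and let $\mathcal H$ be a finite-dimensional space of continuous functions on $C$. There is a constant $\kappa_0$ such that, with probability tending to one, all nodes with $N_t\ge\kappa_0\log n$ satisfy $N_t\asymp n|t|$ and*
$$\Big|\sum_{X_i\in t}h(X_i)-n\int_thf\Big|\lesssim\|h\|_t(N_t\log n)^{1/2}\quad\text{for all }h\in\mathcal H.$$

*Proof.* The sets $\{h>y\}$, with $h\in\mathcal H$ and $y\in\mathbb R$, form a VC class (Dudley (1978)). So do their intersections with nodes. Apply (5) to this class, and use the identity
$$h=-\|h\|_t+\int_{-\|h\|_t}^{\|h\|_t}1\{h>y\}\,dy\quad\text{on }t.\qquad∎$$

### A.2. Proof of Theorem 2

Fix a rectangle $t$, and let $F(z)=f(x)$ in its local coordinates.

**Lemma 3.** *For $G\in C^m(Q)$ and $v\in U$,*
$$\Big|\int_QL_vGF\Big|\lesssim\max_{0\le a\le v}\phi(a)\,\|D^{v-a}G\|_Q.$$

*Proof.* If $\gamma=0$, then $\phi=1$ and the term $a=v$ gives the bound. So let $\gamma=k+\alpha>0$.

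For continuous $H$, let $\Omega_v(H)$ be the supremum of the absolute mixed differences of $H$ of order $v_j$ in $z_j$, $1\le j\le K$. The supremum is over all base points and steps for which the points involved lie in $Q$.

By Whitney's (1957) theorem, the uniform distance of a continuous function on $[0,1]$ from the polynomials of degree less than $j$ is at most a constant times the supremum of its absolute $j$th differences. Since $L_j$ is orthogonal to those polynomials, applying the theorem to one variable at a time gives
$$\Big|\int_QL_vH\Big|\lesssim\Omega_v(H).\tag{6}$$
The product rule for differences gives
$$\Omega_v(GF)\lesssim\max_{a\le v}\Omega_{v-a}(G)\,\Omega_a(F)\le\max_{a\le v}\|D^{v-a}G\|_Q\,\Omega_a(F).$$

It remains to prove that $\Omega_a(F)\lesssim\phi(a)$. Since $\log\ell^b$ is linear in $b$, the minimum defining $\phi(a)$ is attained at a vertex $b$ of the feasible polytope. There are two cases.

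- The vertex is an integer vector with $[b]\le k$. Then $\Omega_b(F)\le\|D^bF\|_Q\lesssim\ell^b$.
- The vertex is $b=b'+\alpha e_j$, where $b'$ is an integer vector, $[b']=k$ and $b'+e_j\le a$. The Hölder condition on $D^{b'}f$ gives $\Omega_{b'+e_j}(F)\lesssim\ell^{b'}\ell_j^\alpha=\ell^b$.

Each further difference at most doubles the bound. Hence $\Omega_a(F)\lesssim\ell^b=\phi(a)$. ∎

*Part* (i). Put $\rho_j=\ell_j/\delta\le1$. For every nonnegative integer vector $v$, define
$$\sigma(v)=\max_{0\le a\le v}\rho^{v-a}\phi(a),\qquad\text{so that}\qquad\sigma(u)=\rho^u\Lambda_u(t).$$

The function $\phi$ is nonincreasing. Also $\phi(a)\phi(a')\le\phi(a+a')$, because a vector feasible for $a+a'$ is the sum of vectors feasible for $a$ and for $a'$. These facts give
$$\phi(a')\sigma(v)\le\sigma(v+a')\le\sigma(v).\tag{7}$$
The first inequality holds term by term. For the second, given $a\le v+a'$, let $a^*$ be the coordinatewise minimum of $a$ and $v$. Then $\phi(a)\le\phi(a^*)$ and $v-a^*\le v+a'-a$. Hence $\rho^{v+a'-a}\phi(a)\le\rho^{v-a^*}\phi(a^*)\le\sigma(v)$.

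Let $r$ be as in (4), and put $G(z)=r(x)$. Since $\Pi_t$ reproduces polynomials, $\Pi_tg-g=\Pi_tr-r$. Write $\Pi_tr=\sum_{v\in U}\theta_vL_v(z)$. The normal equations are $A\theta=y$, where
$$A_{vv'}=\int_QL_vL_{v'}F,\qquad y_v=\int_QL_vGF.$$
By (4), $\|D^bG\|_Q\lesssim\rho^b\delta^m\omega$ for $b\in U$. Lemma 3 then gives
$$|y_v|\lesssim\delta^m\omega\,\sigma(v).$$

Next apply Lemma 3 with $L_{v'}$ in place of $G$. The derivative $D^{v-a}L_{v'}$ vanishes unless $a\ge(v-v')_+$. Hence $|A_{vv'}|\lesssim\phi((v-v')_+)$. Since $v'+(v-v')_+\ge v$, (7) yields
$$|A_{vv'}|\,\sigma(v')\lesssim\sigma(v).$$

Let $S$ be the diagonal matrix with entries $\sigma(v)$, $v\in U$. We have shown that $S^{-1}AS$ has bounded entries. Its determinant equals $\det A$, which is bounded below because every eigenvalue of $A$ is at least $\inf_Cf$. By Cramer's rule, $(S^{-1}AS)^{-1}$ has bounded entries. From $S^{-1}\theta=(S^{-1}AS)^{-1}S^{-1}y$ we conclude that
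$$|\theta_v|\lesssim\delta^m\omega\,\sigma(v),\qquad v\in U.$$

Only the terms with $v\ge u$ contribute to $D^u\Pi_tr$, and for these $\sigma(v)\le\sigma(u)$. Therefore
$$\|D^u\Pi_tr\|_t\lesssim\ell^{-u}\delta^m\omega\,\sigma(u)=\delta^{m-[u]}\omega\,\Lambda_u(t).$$
Together with (4) and $\Lambda_u(t)\ge1$, this proves (i).

*Part* (ii). Use Lemma 2 with $\mathcal H$ spanned by the products $qq'$ and $qg$, for $q,q'\in\mathcal P$. Equivalence of norms for polynomials on $Q$ gives $\int_tq^2f\gtrsim|t|\,\|q\|_t^2$. So if $\kappa$ is large enough, then with probability tending to one,
$$\sum_{X_i\in t}q(X_i)^2\gtrsim N_t\|q\|_t^2$$
for all $q\in\mathcal P$ and all rectangles with $N_t\ge\kappa\log n$. In particular, $\hat P_t$ is unique.

Take $q=\hat P_t-\Pi_tg$ and $e=g-\Pi_tg$. Then $qe\in\mathcal H$ and $\int_tqef=0$. Part (i) with $u=0$ gives $\|e\|_t\lesssim1$. By the sample normal equations and Lemmas 1 and 2,
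$$\sum_{X_i\in t}q(X_i)^2=\sum_{X_i\in t}q(X_i)\{\varepsilon_i+e(X_i)\}\le O_P(1)\,\|q\|_tN_t\nu_t.$$
Hence $\|q\|_t=O_P(\nu_t)$. Rescaling to $Q$ gives $\|D^uq\|_t\lesssim\ell^{-u}\|q\|_t$, which proves (ii).

*Part* (iii). The upper bound follows from (i), since $\omega\lesssim\delta^{s-m}$.

For the lower bound we may take $t$ closed. We use Whitney's extension theorem (Stein (1970, Chapter VI, Theorem 4)): a function in $H^\gamma(t)$ extends to $\mathbb R^K$, with its norm increased by a factor depending only on $K$ and $\gamma$. The compatibility conditions of that theorem follow from Taylor's formula because $t$ is convex. For $\gamma=0$, extend by zero. The same theorem applies to $H^s$. Note also that $g$ has bounded $H^s(t)$ norm if
$$\|D^bg\|_t\lesssim\delta^{s-[b]}\quad\text{for }[b]\le m+1.\tag{8}$$

Let $\ell_1$ be the longest side, so that $\rho_1\ge K^{-1/2}$. Replacing $a_1$ by $0$ does not decrease $\phi(a)$. We can therefore choose $a\le u$ with $a_1=0$ and $\phi(a)\rho^{-a}\gtrsim\Lambda_u(t)$.

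Suppose first that $[a]\le\gamma$. Then $\Lambda_u(t)\lesssim1$. Take $f=1$ and $g(x)=\delta^{s-m-1}(x-x^0)^v$ on $t$, where $x^0$ is a corner of $t$ and $v=u+(m+1-[u])e_1$. This satisfies (8). The derivative $D^ug$ is a positive constant times $\delta^{s-m-1}(x_1-x_1^0)^{m+1-[u]}$. Its distance on $t$ from the polynomials of degree at most $m-[u]$ is $\gtrsim\delta^{s-[u]}$. Extending $g$ and multiplying it by a small constant settles this case.

Now suppose that $[a]>\gamma$. Put
$$v=u-a+(m+1-[u]+[a])e_1,\qquad\psi(z)=L_{v_1}(z_1)L_{u_1}(z_1)\,z^a.$$
Then $[v]=m+1$, so $L_v$ is orthogonal to $\mathcal P$ on $Q$. Moreover,
$$\int_QL_uL_v\psi=\int_0^1L_{u_1}^2L_{v_1}^2\ \prod_{j\ge2}\int_0^1L_{u_j}(y)L_{u_j-a_j}(y)\,y^{a_j}\,dy>0.$$

Project $g_0(x)=L_v(z)$ using the weight $F=1+\eta\phi(a)\psi$. Since $\phi(a)\le1$, the normal equations have matrix $I+O(\eta)$. Their right side is $\eta\phi(a)\big(\int_QL_{v'}L_v\psi\big)_{v'\in U}$. So there is a constant $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the coefficient of $L_u$ in $\Pi_tg_0$ is $\gtrsim\eta\phi(a)$. This coefficient equals $\int_QL_u(\Pi_tg_0-g_0)\,dz$. By (6), in the original coordinates,
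$$\|D^u(\Pi_tg_0-g_0)\|_t\gtrsim\eta\,\phi(a)\,\ell^{-u}.\tag{9}$$

The function $g=\delta^s\rho^vg_0$ satisfies (8), because $D^bg_0=0$ unless $b\le v$. Since $\rho^v\asymp\rho^{u-a}$, (9) gives
$$\|D^u(\Pi_tg-g)\|_t\gtrsim\eta\,\delta^{s-[u]}\phi(a)\rho^{-a}\gtrsim\eta\,\delta^{s-[u]}\Lambda_u(t).$$

It remains to check that $x\mapsto\phi(a)\psi(z)$ has bounded $H^\gamma(t)$ norm. We claim that
$$\phi(a)\le\ell^b\quad\text{for all real }b\ge0\text{ with }[b]\le\gamma\text{ and }b_j\le a_j\ (j\ge2).\tag{10}$$
Indeed, since $[a]>\gamma$, the amount $b_1$ can be redistributed among the other coordinates without exceeding $a$. As $\ell_1$ is the longest side, this does not increase $\ell^b$.

The derivative $D^b$ of $\phi(a)\psi(z)$ with respect to $x$ vanishes unless $b_j\le a_j$ for all $j\ge2$. Otherwise it is $O(\phi(a)\ell^{-b})$. By (10), it is bounded for $[b]\le\gamma$. Now let $\gamma=k+\alpha>0$ and $[b]=k$. The increment of this derivative over a step $h\le\ell_j$ in direction $j$ is zero unless $b+e_j$ obeys the same constraints. In that case, by (10), it is
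$$\lesssim\phi(a)\ell^{-b}h/\ell_j\le\phi(a)\ell^{-b-\alpha e_j}h^\alpha\le h^\alpha.$$
So the norm is bounded.

Extend $\phi(a)\psi(z)$ to $\mathbb R^K$, take $\eta$ to be a small constant, and normalize the weight to integrate to one on $C$. This gives an admissible density and does not change $\Pi_t$. Finally, extend $g$ and multiply it by a small constant. ∎

### A.3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $G_t=w^{2m}N_t/\log n$. By (B), $\min_tG_t\xrightarrow{P}\infty$. Since widths are bounded, $\min_tN_t/\log n\xrightarrow{P}\infty$ as well. We claim that, with probability tending to one,
$$w^{-m}\nu_t\lesssim G_t^{-1/2}\quad\text{for all }t\in T_n.\tag{11}$$

The first term of $\nu_t$ contributes exactly $G_t^{-1/2}$. Under (D)(i), the second contributes $w^m/G_t$. Under (D)(ii), John's theorem gives $|t|\gtrsim w^K$, and so $N_t\gtrsim nw^K$ by Lemma 2. Since $p=(2m+K)/m$,
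$$N_tw^m=(N_tw^{2m})^{1-1/p}(N_tw^{-K})^{1/p}\gtrsim G_t^{1-1/p}\tau_n.$$
As $p>2$, this proves (11).

Suppose that the design is $m$-smooth and $t$ is a rectangle. Then $\Lambda_u(t)\lesssim1$ and $\ell^{-u}\lesssim w^{-m}$. Theorem 2 and (11) give
$$\|D^u(\hat P_t-g)\|_t\lesssim\omega+O_P(G_t^{-1/2}).\tag{12}$$
Derivatives along the coordinate axes are bounded linear combinations of derivatives of the same order along the axes of $t$. So (12) holds for them too.

For any other node, let $r=g-P_0$ be as in (4), and write
$$q=\hat P_t-P_0=\sum_{v\in U}\theta_v(v!)^{-1}\delta^{-[v]}(x-\bar X_t)^v.$$
Then $\|D^uq\|_t\lesssim\delta^{-[u]}|\theta|$. By the normal equations, (4) and Lemma 1,
$$\lambda_tN_t|\theta|^2\le\sum_{X_i\in t}q(X_i)\{r(X_i)+\varepsilon_i\}\lesssim N_t|\theta|\{\delta^m\omega+O_P(\nu_t)\}.$$
Since $\delta\ge w$ and $\lambda_t\le1$, (12) holds for these nodes with its right side multiplied by $\lambda_t^{-1}$. Conditions (A), (B) and (C) now give (2). ∎

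*Proof of Corollary 1.* Write $B=B(t)$, and let $B'$ be the closure of its dilation by $K^{3/2}$. Then $B\subset t\subset B'$. Hence $\omega(B)\le\omega(t)$ and $w(B)\gtrsim w(t)$.

By (B) and (5), with probability tending to one, every $t\in T_n$ satisfies
$$N_t\le N_{B'\cap C}\lesssim n|B|.$$
Thus $n|B|/\log n\to\infty$ uniformly in probability, and (5) gives $N_B\gtrsim n|B|\gtrsim N_t$. The rectangles $B(t)$ therefore satisfy (A) and (B), and Theorem 1 applies to them.

For $q\in\mathcal P$, rescaling gives $\|q\|_{B'}\lesssim\|q\|_B$. Apply this to $q=D^u(\hat P_B-P_0)$ and use (4) on $t$. The result is
$$\|D^u(\hat P_B-g)\|_t\lesssim\|D^u(\hat P_B-g)\|_B+\omega(t),$$
which tends to zero in probability, uniformly over $T_n$. ∎

### A.4. Proof of Theorem 3

*Part* (i). Choose an integer $J$ with $J(m-\gamma)>m+2$. For $k\ge1$, put $h_k=8^{-k}$ and
$$t_k=[2h_k,3h_k]\times[0,h_k^J]\times[0,h_k]^{K-2}.$$
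Use the construction leading to (9), with $u=a=me_2$. Then $v=(m+1)e_1$ and $\phi(a)=h_k^{J\gamma}$.

Let $\chi$ be a smooth function that equals one on $Q$ and vanishes outside $(-1,2)^K$. Let $z^{(k)}(x)$ be the local coordinates of $t_k$, and take $f$ proportional to
$$1+\eta\sum_{k\ge1}2^{-k}h_k^{J\gamma}(\chi\psi)(z^{(k)}(x)).$$
Every side of $t_k$ is at least $h_k^J$, so the functions $h_k^{J\gamma}(\chi\psi)(z^{(k)})$ are bounded in $H^\gamma(\mathbb R^K)$. For small $\eta>0$ the design is therefore $\gamma$-smooth.

The $k$th summand vanishes unless $h_k<x_1<4h_k$, so it is the only one present on $t_k$. On $t_k$, the function $g$ is a fixed nonzero multiple of $h_k^{m+1}L_v(z^{(k)})$ plus an element of $\mathcal P$. By (9),
$$\|D^u(\Pi_{t_k}g-g)\|_{t_k}\gtrsim2^{-k}h_k^{m+1-J(m-\gamma)}\ge4^k.$$

For fixed $k$, consider the grid of translates of $t_k$. By the law of large numbers, $\hat P_{t_k}\xrightarrow{P}\Pi_{t_k}g$ and $\min_tw^{2m}N_t/\log n\xrightarrow{P}\infty$. Let $k=k(n)$ increase to infinity slowly enough. Then (A) and (B) hold, while the error in (2) tends to infinity in probability.

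*Part* (ii). Let $h=2^{-k}$ and take the grid with sides $2h$ and $h^3$. Cut each rectangle into an isosceles triangle with base $2h$ and two right triangles. By (1), the slope in $x_2$ of $\Pi_tg$ on the isosceles triangles is $-2/(5h)$. Let $k(n)\to\infty$ slowly, as in part (i).

*Part* (iii). Sufficiency follows from Theorem 1, and (A) is always necessary. By (5), $N_t\asymp n|t|$ for all nodes with probability tending to one. If (B) fails, then $w^{2m}n|t|\lesssim\log n$ along a subsequence, to which we now restrict attention. Since $w\ge|t|$, the number of nodes $J_n=1/|t|$ satisfies $\log J_n\gtrsim\log n$.

Let side $j$ be the shortest, and put $u=me_j$. The constant $D^u\hat P_t$ has the form $\sum_{X_i\in t}a_iY_i$, with weights depending only on the design. Least squares reproduces $z_j^m$, so
$$m!\,w^{-m}=\sum_{X_i\in t}a_iz_j(X_i)^m\le\Big(N_t\sum_{X_i\in t}a_i^2\Big)^{1/2}.$$
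Given the design, the $D^u\hat P_t$ are thus independent normal variables with variances $\gtrsim1/\log n$.

Fix a point $x_t$ in each node. For a small constant $\eta>0$ and large $n$, each event $|D^u\hat P_t-D^ug(x_t)|>\eta$ has conditional probability at least $J_n^{-1/2}$, whatever the conditional mean. The conditional probability that none of them occurs is at most $\exp(-J_n^{1/2})$, which tends to zero. So (2) fails.

*Part* (iv). Choose $p''$ with $p'<p''<p=2+K/m$. Take symmetric errors with $\Pr(|\varepsilon_i|>y)=y^{-p''}$ for $y\ge1$. Take cubes of side $w\asymp\{(\log n)^2/n\}^{1/(2m+K)}$. Then (A) and (B) hold, and $N_tw^m$ is of order $n^{1/p}$ times a power of $\log n$.

Let $i$ be the index of the largest $|\varepsilon_i|$. Let $t$ be the node containing $X_i$, and $Z$ the local coordinates of $X_i$. Then $|\varepsilon_i|$ is of exact order $n^{1/p''}$ in probability, and $Z$ is uniform on $Q$. By Lemma 2, the sample Gram matrix of $(L_v)_{v\in U}$ in $t$, divided by $N_t$, tends to the identity.

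For $u=me_1$, the contribution of case $i$ to $D^u\hat P_t$ is therefore a nonzero constant times
$$\{L_u(Z)+o_P(1)\}\,\varepsilon_i/(N_tw^m).$$
Its absolute value tends to infinity in probability. The sign of $\varepsilon_i$ is symmetric given everything else. So, with probability at least $1/2$, $|D^u\hat P_t|$ is at least as large as this contribution in absolute value. Hence (2) fails. ∎

### A.5. Proofs of Corollary 2 and Proposition 1

*Proof of Corollary 2.* Put $\zeta=\inf_Cf/(5\sup_Cf)$. Conditionally on any axis-parallel rectangle, each local coordinate has density at least $5\zeta$ on $[0,1]$. Its mean therefore lies in $[5\zeta/2,1-5\zeta/2]$. By Lemma 2, with probability tending to one, its sample mean lies in $[2\zeta,1-2\zeta]$ for all such rectangles with $N_t\ge n^\beta$.

One class mean is at least the sample mean and the other is nonnegative. So the cut-point, in local coordinates, is at least $\zeta$. Similarly, it is at most $1-\zeta$. Each child thus has at least a fraction $\zeta$ of the volume of its parent.

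By rule 1 and (5), every node of the tree then satisfies $|t|\gtrsim n^{\beta-1}$ and $N_t\gtrsim n^\beta$. Since $w\ge|t|$,
$$w^{2m}N_t\gtrsim n^{\beta-2m(1-\beta)}.$$
The exponent is positive, which gives (B). By rule 3, a node of depth $L$ has $\delta\le\sqrt K(1-\zeta)^{\lfloor L/R\rfloor}$. This gives (A), and Theorem 1 applies.

In a fully grown tree, a terminal node has $N_t<n^\beta$. Hence $\zeta^L\le|t|\lesssim n^{\beta-1}$, and so $L\gtrsim\log n$. If $g\in H^s$, then $\omega\lesssim\delta^{\min(s-m,1)}$. Both terms in (12) are then bounded in probability by negative powers of $n$. ∎

*Proof of Proposition 1.* Put $\xi_n=n^{-\beta/2}(\log n)^{1/2}$. The estimates below are uniform over axis-parallel rectangles with $N_t\ge n^\beta$. The test statistics do not change under shifts and positive rescalings of the variables, so we work in local coordinates.

We have $g-\Pi_tg=\ell_1^2\{(z_1-1/2)^2-1/12\}$. Given $z$, the residual from $\Pi_tg$ is therefore nonnegative with probability
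$$\pi(z_1)=\Phi\big(\ell_1^2\{(z_1-1/2)^2-1/12\}\big),$$
where $\Phi$ is the standard normal distribution function. This probability is bounded away from zero and one. Define two population classes, with densities on $Q$ proportional to $\pi$ and to $1-\pi$.

By Theorem 2(ii), $\|\hat P_t-\Pi_tg\|_t=O_P(\xi_n)$. Apply (5) to the pairs $(X_i,Y_i)$ and to intersections of five half-spaces in $\mathbb R^3$. Since $\Phi$ is Lipschitz, the empirical distribution function of each $z_j$ in each residual class is uniformly within $O_P(\xi_n)$ of its population version. The same bound follows for the class means, variances and mean absolute deviations. The population densities are uniformly bounded, so all four pooled standard deviations are bounded away from zero and infinity with probability tending to one.

In both population classes, $z_2$ is uniform and $z_1$ is symmetric about $1/2$. Hence three of the four statistics have numerators $O_P(\xi_n)$. The exception is Levene's statistic for $z_1$. With $V$ uniform on $[0,1]$ and $\bar\pi=E\pi(V)$, its numerator is
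$$\frac{\mathrm{Cov}\{|V-1/2|,\pi(V)\}}{\bar\pi(1-\bar\pi)}+O_P(\xi_n).$$
The probability $\pi(V)$ is an increasing function of $(V-1/2)^2$ with slope $\gtrsim\ell_1^2$. So the covariance is $\gtrsim\ell_1^2\ge|t|^2\gtrsim n^{2\beta-2}$. This dominates $\xi_n$ because $\beta>4/5$.

The four statistics share the same sample-size factor and degrees of freedom. With probability tending to one, SUPPORT therefore selects the first variable at every node, and the second is used only at every $R$th level. All cut-points are $1/2+O_P(\xi_n)$ in local coordinates. A terminal node of depth $L$ thus has
$$\ell_1/\ell_2\le2^{-L\{1-2/R-o_P(1)\}}.$$
The proof of Corollary 2 shows that $L\gtrsim\log n$ with probability tending to one. The proposition now follows from (3). ∎
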